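# Learning from Positive and Unlabeled Data by Timing an Evidence-Accumulating Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from positive and unlabeled data, the probability that an example is labeled is the product of the class posterior and an unknown selection function. These are usually separated by restricting one or both. We show that they can instead be separated using the time the annotator took to produce each label.

We assume that the annotator accumulates Brownian evidence up to a threshold, that features act only through the drift, and that very strong evidence is missed only through feature-independent lapses. The posterior, the drift function, the threshold distribution, a bounded path-dependent feedback, the rule for giving up, the internal clock and the distribution of the response delay are all unknown and nonparametric. If the drift has an atomless distribution and the threshold varies between trials, the times of the labeled examples identify the selection function, and hence the posterior, up to the constant lapse factor. For a fixed threshold, the same holds among models with nonnegative total drift whose miss probability at drift $\theta$, lapses aside, is $o(1/\theta)$. The bound $O(1/\theta)$ is not enough.

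For a bounded, nondegenerate subclass with a curved collapsing threshold, a known clock, a constant delay, a deadline and a minimum viewing time, we also give an estimator. It attains the minimax exponent of fully supervised learning when the posterior and the drift are $\alpha$-Hölder in dimension $p\ge\alpha$.

## 1 Introduction

Can one tell what an annotator has missed by looking only at what they found? A radiologist marks some tumors and passes over others. A moderator flags some deceptive reviews and lets others through. Conspicuous positives are over-represented among the labels, and a classifier trained on them inherits the annotator's blind spots.

This is the problem of Learning from Positive and Unlabeled data (LePU). An example has features $X$, a hidden class $y\in\{0,1\}$, and an indicator $l$ of having been labeled. When only positives are labeled,

$$
h(x)=s(x)\,t(x), \tag{1}
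$$

where $h(x)=P(l=1\mid X=x)$ is observable, $s(x)=P(l=1\mid X=x,y=1)$ is the selection function, and $t(x)=P(y=1\mid X=x)$ is the target. A small value of $h(x)$ can mean that positives are rare near $x$, or that they are hard to see there.

Shajarisales, Spirtes and Zhang (2020) proposed to resolve this ambiguity through psychophysics. They took $s$ to be a psychometric function of a linear score and $t$ to be logistic, and proved identifiability for features supported on all of Euclidean space. They left the removal of the parametric form of $t$ to future work.

Their benchmark comes from a go/no-go experiment. Standard models of that task predict how long a response takes as well as how likely it is (Gomez et al., 2007), and recording the time costs the annotator nothing. Given $X$ and $l=1$, the distribution of this time does not involve $t$. The question is whether it determines $s$. This is not obvious, because the trials on which the annotator gave up leave no record.

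We prove that it does, up to a constant lapse factor, for a broad class of annotators who accumulate Brownian evidence to a threshold (Theorem 1). The drift must have an atomless distribution, and we need either a variable threshold or a sign condition together with a tail condition. No functional form or smoothness is imposed on $s$ or $t$. The data need not contain any easy example, or any example that is certainly positive. Proposition 3 shows how identification fails when the conditions are weakened. For a narrower class with collapsing thresholds, Theorem 4 and Corollary 5 give finite-sample guarantees.

## 2 Related Work

Like most work on LePU, we use the following assumption.

**Assumption 1 (No false positives).** $P(y=1\mid l=1)=1$.

Elkan and Noto (2008) also assumed that positives are Selected Completely At Random (SCAR), meaning that $s$ is constant. Then $t$ is known up to one constant, which further structure can determine; see Li et al. (2027) for a recent result.

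For nonconstant $s$ (Bekker et al., 2019), identification has been obtained in several ways. One can restrict $s$ to a subset of the features and require certain positives in every stratum (Bekker and Davis, 2018). One can assume separated classes or a functional relation between $s$ and $t$ (Gerych et al., 2022). One can also use parametric models (Shajarisales et al., 2020; Furmańczyk et al., 2023; Liu et al., 2025). Kumagai et al. (2026) instead use additional confidence information to learn a ranking.

Times appear in delayed-feedback and cure models (Chapelle, 2014; Weng and Engelhard, 2026). There an unlabeled positive is one whose event has not happened yet. Our annotator may reject a positive for good, on the basis of the same evidence that determines the response time, so longer follow-up does not help.

The diffusion model of decisions was developed by Ratcliff (1978). The closest identification result is that of Fudenberg et al. (2020). They recover the drift and a symmetric time-varying boundary from the joint law of choice and decision time, using the odds of the two choices at each time. We observe only one of the two choices, and its probability is multiplied by the unknown function $t$.

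Abbring (2012) identifies hitting-time models with random thresholds through Laplace transforms. Echenique et al. (2026) estimate an unknown boundary from the Laplace transform at large arguments, a regime that our Lemma 7 also uses. To our knowledge, no earlier result recovers the response probability from the conditional times of one response when the rule for giving up is unrestricted in form.

## 3 Encoding Annotation Time in Learning

Examples are drawn independently from a joint law of $(X,y,l)$ with $P(l=1)>0$. The features take values in any measurable space and have law $P_X$. When $l=1$ we also record the time $R$ between presenting the example and receiving the label. When $l=0$ we record only $X$.

Write $\pi$ for the law of $X$ given $l=1$. Our main theorem uses only $\pi$ and the law of $R$ given $X$ and $l=1$. It therefore also applies to case-control sampling, where labeled and unlabeled examples are collected separately.

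## 4 Modeling the Annotator

### 4.1 Evidence Accumulation

Under $P_\theta$, let $(Z_u)_{u\ge0}$ be a Brownian motion started at zero, with drift $\theta$ and unit variance. Let $U$ be an independent random seed whose law does not depend on $\theta$. Let $(\mathcal F_u)$ be the right-continuous filtration generated by $U$ and $Z$. An *annotator* consists of the following objects.

- A bounded **threshold** $B=B(U)$, with $b:=\operatorname{ess\,inf}B>0$.
- A progressively measurable **feedback** $f$, with $|f_u|\le K$ for some constant $K$. It defines
$$Y_u=Z_u+\int_0^u f_v\,dv,\qquad T=\inf\{u:Y_u\ge B\}.$$
- A **hit event** $H\in\mathcal F_T$, with $H\subseteq\{T<\infty\}$. This is the event that the threshold is reached and the annotator has not given up.
- A **clock** $g$, which is an increasing homeomorphism of $[0,\infty)$.
- A finite **delay** $D\ge0$, independent of $(U,Z)$, whose law does not depend on $\theta$.

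The annotator's *psychometric function* is $\psi(\theta)=P_\theta(H)$.

**Assumption 2 (Accumulation).** There are an annotator, a measurable drift function $\mu$, and a lapse rate $\lambda\in[0,1)$ with the following property. Given $X=x$ and $y=1$, the annotator runs under $P_{\mu(x)}$, and a lapse occurs independently with probability $\lambda$. The example is labeled exactly when $H$ occurs without a lapse, and then $R=g(T)+D$.

**Assumption 3 (Strong evidence is noticed).** $\psi(\theta)\to1$ as $\theta\to+\infty$.

Thus $s(x)=(1-\lambda)\psi(\mu(x))$. None of these objects is known to the learner. Assumption 3 concerns the annotator's rule only: the drifts that occur in the data may lie in an arbitrarily short interval.

### 4.2 Scope of the Model

Deterministic feedback gives time-varying thresholds (Drugowitsch et al., 2012). Feedback depending on $Y_u$ gives leaky or self-exciting accumulation between two boundaries (Busemeyer and Townsend, 1993). Feedback depending on $U$ represents difficulty that the features do not record. The feedback may also be any bounded function of the whole past. The annotator may give up at a lower boundary, at a deadline, or at any other stopping time compatible with Assumption 3.

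With a response deadline, Gaussian variation of the drift is covered too. Suppose the drift is normal with mean $\theta$ and variance $\eta^2$. Comparing means and covariances shows that the evidence process at time $r$ can be written as $(1+\eta^2r)Z_u$, with $u=r/(1+\eta^2r)$. Up to the deadline, this is our model with $f=\eta^2B$ and $g(u)=u/(1-\eta^2u)$. Hence the usual diffusion model with variable starting point, drift and delay (Ratcliff and McKoon, 2008), run with a deadline, is included.

The model does not hide a restriction on the factorization (1). Take $f=0$ and $\lambda=0$, and let the annotator give up when $Z$ reaches $-B$. Then $\psi(\theta)=E\,\sigma(2B\theta)$, where $\sigma$ is the logistic function. This is an increasing bijection from $\mathbb R$ to $(0,1)$. So every $s$ with values in $(0,1)$ occurs, together with every $t$, by setting $\mu=\psi^{-1}\circ s$. A constant $B$ with affine $\mu$ and logistic $t$ gives the sigmoidal product model of Shajarisales et al. (2020).

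### 4.3 Identifiability

Throughout, primes denote a second model and never derivatives.

**Theorem 1 (Identifiability from the times of labeled examples).** *Let two models satisfy Assumptions 1–3 and give the same law of $(X,R)$ conditional on $l=1$. Suppose that $\mu(X)$ has no atoms under $\pi$, and that at least one of the following holds.*

*(a) The threshold $B$ of the first model is not almost surely constant.*

*(b) In both models, $\mu(x)+f_u\ge0$ for all $x$, $u$ and paths, and $1-\psi(\theta)=o(1/\theta)$ as $\theta\to+\infty$.*

*Then $\psi(\mu(x))=\psi'(\mu'(x))$ for $\pi$-almost every $x$.*

In case (a), the competing model need only satisfy Assumptions 1–3. In case (b), the sign condition says that on a positive example the decision variable does not drift away from the threshold. The tail condition holds, with exponential decay, if the annotator gives up only at a fixed lower boundary or a fixed deadline.

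**Corollary 2.** *Under the hypotheses of Theorem 1, the two models have the same law of $X$ given $y=1$. If they also have the same law of $(X,l)$, then*

$$(1-\lambda)\,t=(1-\lambda')\,t'\qquad P_X\text{-almost everywhere}.$$

*In that case $t=t'$ if $\lambda=\lambda'$, or if both posteriors have essential supremum one.*

The constant $1-\lambda$ cannot be removed in general, since the data depend on $\lambda$ and $t$ only through $(1-\lambda)t$. It is the same constant that remains under SCAR, and it does not affect the ranking of examples.

**Proposition 3 (Limits of identification).** *The conclusion of Theorem 1 can fail after any one of these changes:*

1. *dropping the sign condition from (b);*
2. *replacing $o(1/\theta)$ by $O(1/\theta)$ in (b);*
3. *allowing $\mu$ to be constant;*
4. *allowing the second annotator to label at an arbitrary stopping time, with no threshold.*

The proofs are in the supplementary material. The idea behind Theorem 1 is that the fastest responses occur at an almost fixed level of evidence, whatever the rule for giving up. Expanding their likelihood ratio confines the pairs $(\mu(x),\mu'(x))$ to a conic. Agreement of the two models then extends analytically along the conic to arbitrarily strong stimuli, where Assumption 3 supplies the missing normalization.

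## 5 Algorithms

### 5.1 Collapsing Thresholds

For estimation we work in a subclass. Write $\tau=(1-\lambda)t$, and let $\rho$ be the law of $R$ given $l=1$.

**Assumption 4 (Curved collapsing threshold).** The threshold $B$ is constant, the feedback is deterministic and nonnegative, $g(u)=u$, the delay is an unknown constant $d$, and $T+d\le1$ on $H$. Define

$$\beta(r)=B-\int_0^{(r-d)_+}f_v\,dv\quad(0\le r\le1),\qquad k(x)=\log\tau(x)+\tfrac d2\mu(x)^2 .$$

For a known constant $A\ge1$:

- $|k|\le A$, $|\beta|\le A$, $1/A\le\mu\le A$ and $P(l=1)\ge1/A$;
- the Gram matrices of $(1,\mu,\mu^2)$ in $L^2(P_X)$ and of $(1,r,\beta)$ in $L^2(\rho)$ have least eigenvalue at least $1/A$.

The last condition says that the drift varies and that the threshold curve is not affine. The rule for giving up still has no prescribed form. Section A.1 shows that, for an unknown measure $\nu$,

$$
P(l=1,X\in dx,R\in dr)=e^{F(x,r)}P_X(dx)\,\nu(dr),\qquad F(x,r)=k(x)+\mu(x)\beta(r)-\tfrac12\mu(x)^2r. \tag{2}
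$$

### 5.2 Learning the Posterior

The rule for giving up enters (2) only through $\nu$. We eliminate $\nu$ by a pairwise comparison, in the manner of Liang and Qin (2000). This determines $\log\tau$ up to a quadratic polynomial in $\mu$. We find that polynomial by reweighting the observed times to imitate three strong stimuli.

Let $\mathcal C$ be a finite class of triples $(\tilde k,\tilde\mu,\tilde\beta)$ with $|\tilde k|\le A$, $0\le\tilde\mu\le A$, $|\tilde\beta|\le A$ and $\tilde\beta$ nonincreasing. Each triple defines a function $\tilde F$ as in (2). Below, terms with $l_i=0$ are zero.

**Algorithm 1.** The inputs are $\mathcal C$, a level $\Theta$, and four independent blocks of $n$ examples, indexed by superscripts.

1. *Fit.* Choose $(\hat k,\hat\mu,\hat\beta)\in\mathcal C$ to minimize
$$\frac1n\sum_i l_i^{(1)}\log\Big(1+\exp\big\{\tilde F(X_i^{(2)},R_i^{(1)})-\tilde F(X_i^{(1)},R_i^{(1)})\big\}\Big).$$
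2. *Reweight.* Set
$$\hat z(r)=\frac1n\sum_i e^{\hat F(X_i^{(3)},r)},\qquad \hat W_\theta(r)=\frac{e^{\theta\hat\beta(r)-\theta^2r/2}}{\hat z(r)},\qquad \hat J(\theta)=\frac1n\sum_i l_i^{(4)}\hat W_\theta(R_i^{(4)}).$$
3. *Calibrate.* Let $\hat q$ be the polynomial of degree at most two that interpolates $\log\hat J$ at $\Theta$, $2\Theta$ and $3\Theta$.
4. *Return* $\hat\tau(x)=\min\{1,\exp(\hat k(x)+\hat q(\hat\mu(x)))\}$. If the fourth block has no labeled example, return $\hat\tau=1$.

## 6 Finite-Sample Results

Let $\varepsilon_0=\min_{\mathcal C}\|\tilde F-F\|_\infty$ and $\omega(\theta)=\sup_{\vartheta\ge\theta}(1-\psi(\vartheta))$.

**Theorem 4.** *Under Assumptions 1–4 there is a constant $C$, depending only on $A$, such that for all $\Theta\ge C$,*

$$
E\|\hat\tau-\tau\|_{L^2(P_X)}\le e^{C\Theta}\left(\varepsilon_0+\sqrt{\frac{1+\log|\mathcal C|}{n}}\right)+C\,\omega(\Theta/2).
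$$

**Corollary 5.** *Suppose in addition that $X\in[0,1]^p$, that $t$ and $\mu$ have $\alpha$-Hölder norm at most $A$ with $0<\alpha\le p$, and that $K\le A$. For $n\ge2$, one can choose $\mathcal C$ and $\Theta$ so that the following hold, with constants $c,C>0$ depending only on $A$, $\alpha$ and $p$.*

1. *If the annotator never gives up before time $1/A$, meaning $\{T\le1/A\}\subseteq H$, then*
$$E\|\hat\tau-\tau\|_{L^2(P_X)}\le n^{-\alpha/(2\alpha+p)}\,e^{C\sqrt{\log n}}.$$
*For large enough $A$, no estimator has a better exponent uniformly over this class, even if it is also given every class $y_i$.*
2. *If $1-\psi(\theta)\le Ae^{-\theta/A}$ for $\theta\ge0$, then $E\|\hat\tau-\tau\|_{L^2(P_X)}\le Cn^{-c}$.*

Shajarisales et al. (2020) postulated that selection is smoother than the target, and used this to tell the two factors apart. With annotation times, smoothness plays no part in identification. In case 1, a drift as smooth as the target is enough to recover the supervised exponent.

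## 7 Conclusion and Discussion

Under the conditions of Theorem 1, annotation times reduce the unknown selection function to a single unknown constant. The assumptions concern how an annotator reaches a decision, and they leave the form of the classifier free.

The main substantive assumption is that the features act only through the drift. It excludes, for example, a reading delay that grows with the length of a document. Theorem 1 gives no rate of estimation. Our rates cover only Assumption 4, which excludes random delays and flat thresholds. We make no claim about the running time of the minimization in Algorithm 1, and we report no experiments. Rates for the full model remain open.

## A Supplementary Material

### A.1 Derivation of the Observed Law

We use the Cameron–Martin formula at a stopping time (Revuz and Yor, 1999, Chapter VIII). For every $G\in\mathcal F_T$ with $G\subseteq\{T<\infty\}$,

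$$
P_\theta(G)=E_0\big[e^{\theta Z_T-\theta^2T/2};G\big]. \tag{3}
$$

In particular, the measures $P_\theta$ are equivalent on $\mathcal F_T$ restricted to $H$. By Assumption 3, $\psi$ is therefore positive everywhere.

Define $Q_\theta=P_\theta(H,\ g(T)+D\in\cdot)$, a measure of mass $\psi(\theta)$. Assumptions 1 and 2 give

$$P(l=1,R\in\cdot\mid X=x)=(1-\lambda)\,t(x)\,Q_{\mu(x)}.$$

So the law of $R$ given $X=x$ and $l=1$ is $Q_{\mu(x)}/\psi(\mu(x))$. Under Assumption 4 we have $Z_T=\beta(T+d)$ on $H$, and (3) gives

$$
Q_\theta(dr)=e^{\theta\beta(r)-\theta^2(r-d)/2}\,Q_0(dr). \tag{4}
$$

This proves (2), with $\nu=Q_0$.

### A.2 Proof of Theorem 1 and Corollary 2

Two changes of variables are available. Replacing $Z_u$ by $Z_{b^2u}/b$ multiplies the drift by $b$, and replaces $B$, $f_u$ and $g(u)$ by $B/b$, $bf_{b^2u}$ and $g(b^2u)$. Replacing $Z_u$ by $Z_u-\theta_0u$ and $f$ by $f+\theta_0$ subtracts $\theta_0$ from the drift. Neither change affects the data, the values $\psi(\mu(x))$, or the hypotheses. We use the first change now to assume $b=b'=1$.

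**Lemma 6.** *For all $\theta$, $\psi(\theta)\le e^{2(\theta+K)}$. As $\theta\to+\infty$, $\theta T-B\to0$ in $P_\theta$-probability.*

*Proof.* A hit requires $Z_u+Ku$ to reach $1$. For $\theta<-K$ this has probability $e^{2(\theta+K)}$, and otherwise the bound is trivial.

The process $Y_u-\theta u$ is a standard Brownian motion plus a term bounded by $Ku$. Its absolute value therefore tends to zero in probability, uniformly on $[0,(\|B\|_\infty+1)/\theta]$. When this supremum is below $\eta<1$, we have $|\theta T-B|\le\eta$. ∎

Define

$$L(\theta,\xi)=E_\theta[e^{-\xi g(T)};H],\qquad M(\theta,\xi)=e^{-\theta}\,\frac{L(\theta,\xi)}{L(0,\xi)}.$$

**Lemma 7 (The fastest responses).** *There are numbers $v_\xi\in\mathbb R$ and $w_\xi>0$, with $a_\xi:=|v_\xi|+w_\xi\to0$ as $\xi\to\infty$, such that for each fixed real $\theta$,*

$$M(\theta,\xi)=1+v_\xi\theta-\tfrac12w_\xi\theta^2+o(a_\xi).$$

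*If $B=1$ almost surely, then $|v_\xi|\le Kw_\xi$, and $v_\xi\le\theta w_\xi$ for every $\theta$ such that $\theta+f\ge0$.*

*Proof.* On $H$, put

$$V=Z_T-1=B-1-\int_0^Tf_u\,du,\qquad S=T+B-1 .$$

Fix $\varepsilon\in(0,1)$, and let

$$G_1(u)=P_0(H,\,T\le u,\,S>\varepsilon),\qquad G_2(u)=E_0[T;\,H,\,T\le u].$$

We first show that $G_1(u)=o(G_2(u))$ as $u\downarrow0$. If $(K+1)u\le\varepsilon/2$, the event defining $G_1$ forces $Z_T\ge1+\varepsilon/2$. The Gaussian maximal inequality gives

$$G_1(u)\le e^{-(1+\varepsilon/2)^2/(2u)}.$$

For a lower bound on $G_2$, take $\eta=\varepsilon/8$ and $\theta=(1+2\eta)/u$, and consider the event

$$\mathcal E=H\cap\{B\le1+\eta\}\cap\{|\theta T-B|\le\eta\}.$$

By Lemma 6 and Assumption 3, $P_\theta(\mathcal E)\to P(B\le1+\eta)>0$ as $u\downarrow0$. On $\mathcal E$ we have $u/2\le(1-\eta)/\theta\le T\le u$, and

$$\theta Z_T-\tfrac12\theta^2T\le\theta(1+\eta+Ku)-\tfrac12\theta(1-\eta)\le\frac{(1+3\eta)^2}{2u}+2K.$$

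By (3), $G_2(u)\ge c_1u\,e^{-(1+3\eta)^2/(2u)}$ for small $u$ and some $c_1>0$. Since $3\eta<\varepsilon/2$, we obtain $G_1=o(G_2)$.

Now let $I_j(\xi)=\int_{(0,1]}e^{-\xi g}\,dG_j$. For each $u_1\in(0,1]$ we have $I_2(\xi)\ge e^{-\xi g(u_1/2)}G_2(u_1/2)$. As $g$ is strictly increasing,

$$
e^{-\xi g(u_1)}=o(I_2(\xi))\qquad(\xi\to\infty). \tag{5}
$$

Given $\delta>0$, choose $u_1$ so that $G_1\le\delta G_2$ on $(0,u_1]$. Integration by parts gives $I_1\le\delta I_2+e^{-\xi g(u_1)}$. Hence $I_1=o(I_2)$.

Let $\Pi_\xi$ be the probability measure proportional to $e^{-\xi g(T)}P_0$ on $H\cap\{T\le1\}$. Write $\Pi_\xi[\cdot]$ for its expectation, and set

$$v_\xi=\Pi_\xi[V],\qquad w_\xi=\Pi_\xi[T].$$

We have shown that $\Pi_\xi(S>\varepsilon)=o(w_\xi)$ for every $\varepsilon$. Since $T\le S\le\|B\|_\infty$ under $\Pi_\xi$,

$$\Pi_\xi[S^2]\le\varepsilon\,\Pi_\xi[S]+o(\Pi_\xi[S]).$$

Thus $\Pi_\xi[S^2]=o(\Pi_\xi[S])$, and Jensen's inequality gives $\Pi_\xi[S]\to0$. The inequalities $|V|\le(K+1)S$ and $T\le S\le V+(K+1)T$ show that $a_\xi$ and $\Pi_\xi[S]$ are within constant factors of each other.

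The event $\{T>1\}$ contributes at most $e^{-\xi g(1)}$ to $L(\theta,\xi)$. So (3) and (5) give

$$M(\theta,\xi)=\Pi_\xi\big[e^{\theta V-\theta^2T/2}\big]+o(w_\xi).$$

Expanding the exponential to first order leaves a remainder $O(\Pi_\xi[S^2])=o(a_\xi)$, which proves the expansion. If $B=1$, then $V=-\int_0^Tf_u\,du$, and the last two claims follow. ∎

**Proof of Theorem 1.** The two conditional laws of $R$ agree for all $x$ in a set of $\pi$-measure one. Let $\Sigma\subset\mathbb R^2$ consist of the pairs $(\mu(x),\mu'(x))$ for those $x$. By shifting each drift, assume that $(0,0)\in\Sigma$. Since $\mu(X)$ has no atoms, the first coordinate takes infinitely many values on $\Sigma$.

*Step 1: the ratio of the psychometric functions.* Let $\Delta(\xi)=Ee^{-\xi D}>0$. For $(\theta,\theta')\in\Sigma$ and $\xi\ge0$,

$$
\frac{L(\theta,\xi)\Delta(\xi)}{\psi(\theta)}=\frac{L'(\theta',\xi)\Delta'(\xi)}{\psi'(\theta')}. \tag{6}
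$$

Divide by the same identity at $(0,0)$, which cancels the delays, and let $\xi\to\infty$. Lemma 7 gives

$$
\psi(\theta)=c\,e^{\theta-\theta'}\psi'(\theta'),\qquad c:=\psi(0)/\psi'(0). \tag{7}
$$

Substituting back, we find that on $\Sigma$ we have $M(\theta,\xi)=M'(\theta',\xi)$ for all $\xi$, and

$$
Q_\theta=c\,e^{\theta-\theta'}Q'_{\theta'}. \tag{8}
$$

At any real pair, (8) implies (6) and (7).

*Step 2: the pairs lie on a conic.* Along some sequence $\xi\to\infty$, the vector $(v_\xi,w_\xi,v'_\xi,w'_\xi)/(a_\xi+a'_\xi)$ converges to a nonzero vector $(v,w,v',w')$ with $w,w'\ge0$. By Lemma 7,

$$
v\theta-\tfrac12w\theta^2=v'\theta'-\tfrac12w'\theta'^2\qquad\text{on }\Sigma. \tag{9}
$$

Neither side is the zero polynomial. If the right side were, $\theta$ would take at most two values. If the left side were, $\theta'$ would take at most two values, so three distinct values of $\theta$ would share the same function $M(\theta,\cdot)$. Applying Lemma 7 with the normalization $a_\xi$ alone would then give a nonconstant polynomial of degree at most two that is equal at three points. This is impossible.

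The real solution set of (9) therefore has one of the following forms.

- If $w=w'=0$, it is a line that is neither horizontal nor vertical.
- If exactly one of $w,w'$ vanishes, it is a parabola.
- If $w,w'>0$, put $\theta_*=v/w$ and $\theta'_*=v'/w'$. The equation becomes
$$w(\theta-\theta_*)^2-w'(\theta'-\theta'_*)^2=\kappa$$
for a constant $\kappa$. For $\kappa=0$ this is a pair of lines through $(\theta_*,\theta_*')$, of opposite slopes. For $\kappa\ne0$ it is a hyperbola.

Lines and parabolas have polynomial parametrizations. Both branches of the hyperbola are covered by the single parametrization

$$\sqrt w\,(\theta-\theta_*)=\tfrac12(z+\kappa/z),\qquad\sqrt{w'}\,(\theta'-\theta_*')=\tfrac12(z-\kappa/z),\qquad z\in\mathbb R\setminus\{0\}.$$

It extends holomorphically to the connected set $\mathbb C\setminus\{0\}$.

For each finite $r$, the variables $T$ and $Z_T$ are bounded on $H\cap\{g(T)+D\le r\}$. By (3), the function $\theta\mapsto Q_\theta([0,r])$ is entire. The identity theorem now shows that on each line, parabola or hyperbola above, (8) holds either everywhere or at only countably many points. Call the curve *persistent* in the first case. Since $\mu(X)$ has no atoms, $(\mu(x),\mu'(x))$ lies on a persistent curve for $\pi$-almost every $x$.

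*Step 3: increasing lines give the conclusion.* On a persistent line of positive slope, let $\theta$ and $\theta'$ tend to $+\infty$. By (7) and Assumption 3, $ce^{\theta-\theta'}\to1$. The exponent is affine along the line, so $ce^{\theta-\theta'}=1$ on the whole line. Hence $\psi(\theta)=\psi'(\theta')$ there. It remains to exclude the other curves.

*Step 4: no parabola is persistent.* By symmetry, suppose that $\theta$ is a quadratic function of $\theta'$. As $\theta'\to+\infty$, (7) gives $\log\psi(\theta)=\theta+o(|\theta|)$. If $\theta\to+\infty$, this contradicts $\psi\le1$. If $\theta\to-\infty$, it contradicts Lemma 6.

*Step 5: a persistent decreasing line or hyperbola forces $B=B'=1$.* Such a curve has an end along which $\theta\to+\infty$ and $\theta'=-\zeta\theta+O(1)$, for some $\zeta>0$. It also has an end with the roles reversed.

Along the first end, Lemma 6 and Assumption 3 show that the left side of (6) tends to $\Delta(\xi)$. The right side is at most $\Delta'(\xi)$. The other end gives the reverse inequality, so $\Delta=\Delta'$. Cancel this common factor from the Laplace transform of (8). By uniqueness of Laplace transforms,

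$$
P_\theta(H,\ g(T)\in\cdot)=c\,e^{\theta-\theta'}P'_{\theta'}(H',\ g'(T')\in\cdot). \tag{10}
$$

This holds on the curve and also at $(0,0)$. Let $\nu_0$ be the common value of the two sides at $(0,0)$.

For $r>0$, write $u=g^{-1}(r)$ and $u'=g'^{-1}(r)$, and define

$$m_r(\theta)=E_0[e^{\theta V}\mid H,\ g(T)=r].$$

Take a sequence of points tending to the first end. By (3) and (10), for $\nu_0$-almost every $r$, every point of the sequence satisfies

$$
\log m_r(\theta)-\tfrac12\theta^2u=\log m'_r(\theta')-\tfrac12\theta'^2u'. \tag{11}
$$

Given $r$, both $V$ and $V'$ are bounded, so the two logarithms are $O(\theta)$. Comparing the terms of order $\theta^2$ gives $u=\zeta^2u'$.

Moreover $V'\ge-K'u'$, so $\log m'_r(\theta')\le K'u'|\theta'|$ when $\theta'<0$. Equation (11) then yields, for large $\theta$,

$$\log m_r(\theta)\le K'u'|\theta'|+\tfrac12u'(\zeta^2\theta^2-\theta'^2)\le Cu\theta,$$

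with $C$ independent of $r$. The limit of $\theta^{-1}\log m_r(\theta)$ is the conditional essential supremum of $V$. Therefore $V\le CT$, and hence $B-1\le(C+K)T$, almost surely on $H$.

This last inequality holds under every $P_\theta$. As $\theta\to+\infty$, we have $P_\theta(H)\to1$ and $T\to0$ in probability, while the law of $B$ stays fixed. So $B=1$ almost surely. The other end gives $B'=1$.

In case (a) this is a contradiction, and the proof of that case is complete.

*Step 6: case (b).* Suppose that a decreasing line is persistent. By Step 5, the last part of Lemma 7 applies to both models. It gives $|v|\le Kw$ and $|v'|\le K'w'$, so $w,w'>0$. With the sign condition, it also gives $\theta\ge\theta_*$ and $\theta'\ge\theta'_*$ on $\Sigma$. The decreasing line meets this quadrant in one point, so it carries no $\pi$-mass.

Suppose finally that the hyperbola is persistent. It has an end along which both coordinates tend to $+\infty$, with ratio converging to a positive constant. There, (7) and the tail condition give

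$$\theta-\theta'=-\log c+o(1/\theta).$$

This forces $w=w'$. The equation of the hyperbola then gives

$$\theta-\theta'=\theta_*-\theta'_*+\frac{\kappa}{2w\theta}+o(1/\theta).$$

The two expansions are incompatible because $\kappa\ne0$. Hence almost every pair lies on a persistent increasing line, and Step 3 finishes the proof. ∎

**Proof of Corollary 2.** The law of $X$ given $y=1$ is proportional to $\pi(dx)/\psi(\mu(x))$, which proves the first claim. Where $h>0$, equation (1) gives $(1-\lambda)t=h/\psi(\mu)$, and $\pi$ is equivalent to $P_X$ on that set. Where $h=0$, both posteriors vanish because $s,s'>0$. The last statement follows at once. ∎

### A.3 Proof of Proposition 3

Unless stated otherwise, take $B=1$, $f=0$, $g(u)=u$, $D=0$, and a positive drift function with an atomless law. In each example the conditional laws of $R$ agree. The laws of $(X,l)$ can then be matched by taking $\lambda=\lambda'$, $t=\psi'(\mu')$ and $t'=\psi(\mu)$.

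The first-passage time $T$ has the possibly defective density

$$\varphi_\theta(u)=(2\pi u^3)^{-1/2}\exp\Big(\theta-\frac1{2u}-\frac{\theta^2u}{2}\Big).$$

Call the annotator with $H=\{T<\infty\}$ *patient*. For this annotator, $\psi(\theta)=1$ when $\theta\ge0$.

1. We have $\varphi_{-\theta}=e^{-2\theta}\varphi_\theta$, a classical property of the inverse Gaussian law (Whitmore, 1979). For the patient annotator, the drifts $\mu$ and $-\mu$ thus give the same conditional times. Their hit probabilities are $1$ and $e^{-2\mu}$.

2. Let the annotator give up at an independent exponential time of rate $\kappa>0$. With $\vartheta=\sqrt{\theta^2+2\kappa}$, we have $e^{-\kappa u}\varphi_\theta(u)=e^{\theta-\vartheta}\varphi_\vartheta(u)$. Its conditional times at drift $\theta$ are those of the patient annotator at drift $\vartheta$. Its hit probability is $e^{\theta-\vartheta}=1-\kappa/\theta+O(\theta^{-2})$, which is less than one.

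3. Take $\mu=\mu'=1$ and any admissible distribution of $B$. Compare the patient annotator with one who gives up at $-B$. Their hit probabilities differ. In both models, the distribution function of $T$ given a hit is continuous and strictly increasing on $[0,\infty)$. A change of clock therefore matches the two laws.

4. Compare the annotator who gives up at $-1$ with a rule that labels whenever $Z$ leaves $(-1,1)$. By symmetry and the Cameron–Martin formula, the laws of the exit time on the two sides are $e^{\pm\theta-\theta^2u/2}$ times a common measure. The conditional times therefore agree. The hit probabilities are $\sigma(2\theta)$ and $1$. ∎

### A.4 Proof of Theorem 4 and Corollary 5

In the proof of Theorem 4, the positive constants $c$ and $C$ depend only on $A$ and may change from line to line. Put $z(r)=\int e^{F(x,r)}P_X(dx)$. Then $\rho=z\nu/P(l=1)$, so $d\rho/d\nu$ is bounded above and away from zero. A bar denotes centering in $x$ under $P_X$. Let

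$$\delta=\big\|\overline{\hat F-F}\big\|_{L^2(P_X\otimes\rho)}.$$

*Step 1: the pairwise fit.* Write $G=F(x_1,r)-F(x_2,r)$, define $\tilde G$ likewise, and let $\ell(a)=\log(1+e^{-a})$. By (2) and symmetrization, the expected loss of $\tilde F$ is

$$\frac12\int\big(e^{F(x_1,r)}+e^{F(x_2,r)}\big)\big[\sigma(G)\ell(\tilde G)+\sigma(-G)\ell(-\tilde G)\big]\,P_X(dx_1)P_X(dx_2)\nu(dr).$$

The bracket is minimized at $\tilde G=G$, and its second derivative lies in $[c,1/4]$ on the relevant bounded range. The excess risk of $\tilde F$ is therefore within constant factors of $\|\overline{\tilde F-F}\|^2$.

The loss difference between $\tilde F$ and $F$ is bounded, and its second moment is at most $C$ times the excess risk. Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-a}$, every empirical excess risk differs from its expectation by at most half that expectation plus $C(a+\log|\mathcal C|)/n$. Comparing $\hat F$ with the best approximation and integrating over $a$ gives

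$$
E\delta^2\le C\Big(\varepsilon_0^2+\frac{1+\log|\mathcal C|}{n}\Big). \tag{12}
$$

Since $\|\hat\tau-\tau\|\le1$, the error is at most $C\delta$ whenever $\delta$ exceeds a small constant. We may therefore assume that $\delta$ is small.

*Step 2: what the fit determines.* Below, $O(\delta)$ denotes a term of $L^2$ norm at most $C\delta$. We claim that there are numbers $m,c_0,c_1$, bounded by $C$, such that

$$
\hat\mu=\mu+m+O(\delta),\qquad\hat\beta=\beta+mr+c_1+O(\delta),\qquad\hat k=k-c_1\mu+c_0+O(\delta). \tag{13}
$$

In $L^2(\rho)$, write $\beta=\beta_0+\beta_1r+\beta_\perp$ with $\beta_\perp$ orthogonal to $1$ and $r$. Decompose $\hat\beta$ in the same way. By Assumption 4, the coefficients are bounded and $\|\beta_\perp\|\ge c$. The three corresponding components of $\overline{\hat F-F}$ are each $O(\delta)$:

$$
\overline{\hat k-k+\hat\beta_0\hat\mu-\beta_0\mu},\qquad
\overline{\hat\beta_1\hat\mu-\beta_1\mu-\tfrac12(\hat\mu^2-\mu^2)},\qquad
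\overline{\hat\mu}\,\hat\beta_\perp-\overline\mu\,\beta_\perp. \tag{14}
$$

Pairing the third component with $\beta_\perp$ gives $\overline\mu=a\,\overline{\hat\mu}+O(\delta)$ for a number $a$ with $|a|\le C$. Since $\|\overline\mu\|\ge c$ and $\hat\mu$ is bounded, also $|a|\ge c$. Set $\kappa=1/a$ and $m=\int(\hat\mu-\kappa\mu)\,dP_X$. Then

$$\hat\mu=m+\kappa\mu+O(\delta),\qquad\kappa\hat\beta_\perp=\beta_\perp+O(\delta).$$

Substitute into the second component of (14), and use the Gram condition on $(1,\mu,\mu^2)$. This gives $\kappa^2=1+O(\delta)$ and $\kappa(\hat\beta_1-m)=\beta_1+O(\delta)$.

Suppose that $\kappa<0$. Then $m\ge c$, because $\hat\mu\ge0$ and $\mu\ge1/A$. Also

$$\hat\beta+\beta=mr+\text{constant}+O(\delta).$$

The left side is nonincreasing, so its covariance with $r$ under $\rho$ is at most zero. The right side has covariance at least $c-C\delta>0$. This is a contradiction.

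Thus $\kappa=1+O(\delta)$. This proves the first two relations in (13), with $c_1=\hat\beta_0-\beta_0$. The first component of (14) then gives the third.

*Step 3: reweighting.* All functions involved are bounded, so (13) implies

$$\hat F=F+j(r)+O(\delta),\qquad j(r)=c_0+m(\beta(r)+c_1)+\tfrac12m^2r.$$

Let $\delta_2$ be the $L^2(\rho)$ distance between $\hat z$ and $\int e^{\hat F}dP_X$. By independence of the blocks, $E\delta_2\le Cn^{-1/2}$. We have $\log\hat z=\log z+j+O(\delta+\delta_2)$.

For real $\theta$, put $\vartheta=\theta-m$ and

$$q(\theta)=c_1\vartheta-c_0-\tfrac d2\vartheta^2,\qquad W_\vartheta(r)=\frac{e^{\vartheta\beta(r)-\vartheta^2(r-d)/2}}{z(r)}.$$

By (2) and (4), $E[l\,W_\vartheta(R)]=\psi(\vartheta)$. Direct substitution gives the identity

$$\log\hat W_\theta-\log W_\vartheta-q(\theta)=\theta(\hat\beta-\beta-mr-c_1)-(\log\hat z-\log z-j).$$

Now take $\theta\in\{\Theta,2\Theta,3\Theta\}$. The right side is at most $C\Theta$ in absolute value, and at most $C\Theta(\delta+\delta_2)$ in $L^2(\rho)$. Since $R\ge d$, we also have $W_\vartheta(R)\le e^{C\Theta}$. Conditionally on the first three blocks, it follows that

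$$\big|e^{-q(\theta)}E[l\,\hat W_\theta(R)]-\psi(\vartheta)\big|\le e^{C\Theta}(\delta+\delta_2).$$

Let $\delta_3$ be the largest deviation of $e^{-q(\theta)}\hat J(\theta)$ from its conditional mean at the three levels. The summands are at most $e^{C\Theta}$, so $\delta_3$ has conditional expectation at most $e^{C\Theta}n^{-1/2}$. For $\Theta\ge C$ we have $\vartheta\ge\Theta/2$. At all three levels, therefore,

$$|e^{-q(\theta)}\hat J(\theta)-1|\le\eta:=e^{C\Theta}(\delta+\delta_2)+\delta_3+\omega(\Theta/2).$$

*Step 4: calibration.* Suppose that $\eta\le1/2$. Then $|\log\hat J-q|\le2\eta$ at the three levels. On $[0,\Theta]$, the absolute values of the three Lagrange basis polynomials sum to at most $7$. Since $q$ has degree at most two, $|\hat q-q|\le14\eta$ on $[0,A]$. By (13),

$$\hat k+q(\hat\mu)=k-\tfrac d2\mu^2+O(\delta)=\log\tau+O(\delta).$$

The map $a\mapsto\min(1,e^a)$ is 1-Lipschitz, so $\|\hat\tau-\tau\|\le C\eta$. This bound is trivial when $\eta>1/2$. Taking expectations and using (12) proves Theorem 4. ∎

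**Proof of Corollary 5.** Assumption 4 bounds $\tau$ away from zero. Hence $k$ and $\mu$ lie in bounded $\alpha$-Hölder balls, and $\beta$ is $A$-Lipschitz. A bounded $\alpha$-Hölder ball on $[0,1]^p$ has sup-norm entropy $O(\varepsilon^{-p/\alpha})$ (Kolmogorov and Tikhomirov, 1959).

Choose $\varepsilon$-nets inside the constraint sets, with $\varepsilon=n^{-\alpha/(2\alpha+p)}$. Then $\varepsilon_0\le C\varepsilon$ and, since $\alpha\le p$,

$$\log|\mathcal C|\le C(\varepsilon^{-p/\alpha}+\varepsilon^{-1})\le Cn\varepsilon^2 .$$

Theorem 4 bounds the error by $Ce^{C\Theta}\varepsilon+C\omega(\Theta/2)$.

In case 1, a miss implies $T>1/A$, and hence $Z_{1/A}<B\le A$. So $\omega(\theta)\le Ce^{-c\theta^2}$ for $\theta\ge0$, and we take $\Theta$ to be a large multiple of $\sqrt{\log n}$. In case 2, we take $\Theta$ to be a large constant plus a small multiple of $\log n$.

For the lower bound, let $X$ be uniform, and let $t$ range over a Hölder ball of functions with values in $[1/4,3/4]$. The minimax $L^2$ error for estimating $t$ from $n$ pairs $(X,y)$ is then of order $n^{-\alpha/(2\alpha+p)}$ (Stone, 1982; Yang, 1999). Fix

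$$\lambda=d=0,\qquad B=1,\qquad f_u=\min(u,1),\qquad H=\{T\le1\},\qquad\mu(x)=1+x_1.$$

Here $\beta(r)=1-r^2/2$, and the laws $\rho$ are uniformly equivalent as $t$ varies. All the assumptions therefore hold with a common $A$. Since the annotator is fixed, $(l,R)$ can be simulated from $(X,y)$, and the supervised lower bound applies. ∎
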